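# A short convergence proof for split common fixed points of demicontractive operators without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the weak convergence theorem of Yao, Yao, Liou and Postolache for the split common fixed point problem in Hilbert spaces. It assumes that the problem has a solution, that the operators $\mathcal S,\mathcal T$ are demicontractive with $I-\mathcal S$ and $I-\mathcal T$ demiclosed at zero, and that the nonnegative stepsizes tend to zero and have infinite sum. Two hypotheses of the original theorem, Lipschitz continuity and square summability of the stepsizes, are not needed.

*Key words and phrases:* split common fixed point, demicontractive operator, diminishing stepsize, weak convergence.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, a bounded linear operator $\mathcal A\colon\mathcal H_1\to\mathcal H_2$, and operators $\mathcal S\colon\mathcal H_1\to\mathcal H_1$ and $\mathcal T\colon\mathcal H_2\to\mathcal H_2$. The split common fixed point problem of Censor and Segal [5] asks for an element of

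$$\Omega=\{z\in\mathcal H_1:\ \mathcal Sz=z\ \text{ and }\ \mathcal T\mathcal Az=\mathcal Az\}.\tag{1.1}$$

Wang [9] proposed the following method, which can be run without knowing $\|\mathcal A\|$.

**Algorithm 1.1.** Given $x_0\in\mathcal H_1$ and stepsizes $\rho_n\ge0$, put

$$x_{n+1}=x_n-\rho_n\mathcal Fx_n,\qquad\text{where }\ \mathcal F=I-\mathcal S+\mathcal A^*(I-\mathcal T)\mathcal A.\tag{1.2}$$

The original formulation stops at a zero of $\mathcal F$. The sequence (1.2) is constant from such a point on, so termination needs no separate treatment.

Wang proved weak convergence for firmly nonexpansive operators. Yao, Yao, Liou and Postolache extended this as follows.

**Theorem 1.1** ([11, Theorem 3.2]). *Let $\Omega\ne\emptyset$, let $\mathcal S$ and $\mathcal T$ be demicontractive and Lipschitz continuous, and let $I-\mathcal S$ and $I-\mathcal T$ be demiclosed at zero. If $\sum_n\rho_n=\infty$ and $\sum_n\rho_n^2<\infty$, then the iterates of Algorithm 1.1 converge weakly to a point $z^*\in\Omega$, and $z^*=\lim_n\operatorname{proj}_\Omega(x_n)$.*

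Most of the proof in [11] serves to establish $\|\mathcal Fx_n\|\to0$. A Lipschitz estimate and a lemma of Tan and Xu on perturbed monotone sequences first give boundedness. A second Lipschitz estimate and a second use of that lemma show that $\lim_n\|\mathcal Fx_n\|$ exists. The residuals of $\mathcal S$ and $\mathcal T$ are then recovered from $\mathcal Fx_n$, and a lemma on Fejér monotone sequences is quoted to conclude.

Simpler arguments are known in neighbouring settings. Kraikaew and Saejung [6] simplified the proof of Wang's theorem and relaxed its sufficient condition. In Wang's firmly nonexpansive setting, (1.2) is eventually a Krasnosel'skiĭ–Mann iteration of a nonexpansive operator, but this need not be so under the hypotheses of Theorem 1.1. Măruşter's theorem [7] covers demicontractive operators without continuity, but requires stepsizes bounded away from zero (see [4, Proposition 2.11]). Wang and Cui [10] removed a continuity assumption for a different, cyclic algorithm.

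The purpose of this note is to prove Theorem 1.1 without showing that $\|\mathcal Fx_n\|\to0$. It is enough that each late iterate be *close to* an iterate with small residual, and this follows from one estimate. Both Lipschitz estimates, both uses of the Tan–Xu lemma and the recovery of the two residuals then disappear.

Bounding the distance travelled while the residual stays large is a familiar device for gradient methods; see Bertsekas and Tsitsiklis [3]. There it is combined with Lipschitz continuity to make the gradients tend to zero. Here it is combined directly with demiclosedness.

## 2. Preliminaries

Let $\mathcal U$ be a self-map of a real Hilbert space $\mathcal H$. Weak convergence is written $\rightharpoonup$.

**Definition 2.1.** $\mathcal U$ is *demicontractive* with coefficient $\beta\in[0,1)$ if

$$\|\mathcal Ux-z\|^2\le\|x-z\|^2+\beta\|x-\mathcal Ux\|^2$$

whenever $x\in\mathcal H$ and $\mathcal Uz=z$. Expanding $\|(x-z)-(x-\mathcal Ux)\|^2$ turns this into

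$$2\langle x-\mathcal Ux,\,x-z\rangle\ge(1-\beta)\|x-\mathcal Ux\|^2.\tag{2.1}$$

If the same inequalities hold with $\beta=-1$, then $\mathcal U$ is *directed*.

**Definition 2.2.** $I-\mathcal U$ is *demiclosed at zero* if $u_j\rightharpoonup w$ and $\|u_j-\mathcal Uu_j\|\to0$ together imply $\mathcal Uw=w$.

The proof of the main theorem uses only the following textbook facts about Hilbert spaces.

- A nonempty closed convex set $\mathcal C$ contains a unique point $\operatorname{proj}_{\mathcal C}(x)$ nearest to a given $x$.
- Bounded linear operators preserve weak convergence.
- A bounded sequence has a weak cluster point, that is, a weak limit of a subsequence. If it has only one, it converges weakly to that point.

## 3. Main results

The standing hypotheses are the following.

(H1) $\mathcal S$ and $\mathcal T$ are demicontractive with coefficients $\beta,\mu\in[0,1)$, respectively.

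(H2) $\mathcal A$ is bounded and linear, and $\Omega\neq\emptyset$.

Define the residual $r(x)\ge0$ and the constant $K$ by

$$r(x)^2=(1-\beta)\|x-\mathcal Sx\|^2+(1-\mu)\|(I-\mathcal T)\mathcal Ax\|^2,\qquad K=\frac1{1-\beta}+\frac{\|\mathcal A\|^2}{1-\mu}.$$

**Proposition 3.1.** *For all $x\in\mathcal H_1$ and $z\in\Omega$,*

$$2\langle\mathcal Fx,\,x-z\rangle\ge r(x)^2\qquad\text{and}\qquad\|\mathcal Fx\|\le\sqrt K\,r(x).\tag{3.1}$$

*Moreover, $\Omega$ is closed and convex.*

*Proof.* For the first inequality, add (2.1) for $\mathcal S$ at $(x,z)$ to (2.1) for $\mathcal T$ at $(\mathcal Ax,\mathcal Az)$. For the second, apply the Cauchy–Schwarz inequality in $\mathbb R^2$ to the right side of
$$\|\mathcal Fx\|\le\|x-\mathcal Sx\|+\|\mathcal A\|\,\|(I-\mathcal T)\mathcal Ax\|.$$

Conversely, if a point $z\in\mathcal H_1$ satisfies the first inequality for every $x$, then $x=z$ gives $r(z)=0$, so $z\in\Omega$. Hence $\Omega$ is the intersection over $x$ of the closed convex sets $\{z:2\langle\mathcal Fx,x-z\rangle\ge r(x)^2\}$. □

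**Theorem 3.2.** *In addition to* (H1) *and* (H2)*, suppose that*

(i) *$I-\mathcal S$ and $I-\mathcal T$ are demiclosed at zero;*

(ii) *$\rho_n\ge0$, $\rho_n\to0$ and $\sum_n\rho_n=\infty$.*

*Then the iterates of Algorithm 1.1 converge weakly to a point $z^*\in\Omega$, and $\operatorname{proj}_\Omega(x_n)\to z^*$ in norm.*

*Proof.* Write $r_n=r(x_n)$. After discarding finitely many terms, we may assume that $K\rho_n\le\frac12$ for all $n$. For $z\in\Omega$, (1.2) and (3.1) give

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\rho_nr_n^2+K\rho_n^2r_n^2\le\|x_n-z\|^2-\tfrac12\rho_nr_n^2.\tag{3.2}$$

Thus $\|x_n-z\|$ is nonincreasing for every $z\in\Omega$, the sequence $\{x_n\}$ is bounded, and $\sum_n\rho_nr_n^2<\infty$. Let $w$ be any weak cluster point, say $x_{n_j}\rightharpoonup w$.

*We first show that $w\in\Omega$.* Choose positive numbers $\varepsilon_n\to0$ with $\sum_{k\ge n}\rho_kr_k^2\le\varepsilon_n^2$. Since $\sum_{k\ge n}\rho_k=\infty$, there is a first index $m(n)\ge n$ with $r_{m(n)}\le\varepsilon_n$. For $n\le k<m(n)$ we have $r_k>\varepsilon_n$, and so

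$$\|x_{m(n)}-x_n\|\le\sqrt K\sum_{n\le k<m(n)}\rho_kr_k\le\frac{\sqrt K}{\varepsilon_n}\sum_{k\ge n}\rho_kr_k^2\le\sqrt K\,\varepsilon_n.\tag{3.3}$$

The points $u_j=x_{m(n_j)}$ therefore satisfy $u_j\rightharpoonup w$, $\mathcal Au_j\rightharpoonup\mathcal Aw$ and $r(u_j)\to0$. By (i), $w\in\Omega$.

*Next we show that $p_n:=\operatorname{proj}_\Omega(x_n)$ converges to $w$.* For $k\ge n$, (3.2) and the definition of $p_n$ give $\|x_k-p_n\|\le\|x_n-p_n\|\le\|x_n-w\|$. Squaring and expanding the left side, we obtain

$$\|x_k-w\|^2+2\langle x_k-w,\,w-p_n\rangle+\|w-p_n\|^2\le\|x_n-w\|^2.$$

The limit $\ell=\lim_k\|x_k-w\|^2$ exists because $w\in\Omega$. Fixing $n$ and letting $k=n_j\to\infty$ yields

$$\|w-p_n\|^2\le\|x_n-w\|^2-\ell,$$

and the right side tends to zero as $n\to\infty$.

So every weak cluster point of the bounded sequence $\{x_n\}$ equals $z^*:=\lim_np_n\in\Omega$, and hence $x_n\rightharpoonup z^*$. □

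**Remark 3.3.** The first inequality in (3.1) also appears in [11]. The identification of $w$ with $\lim_np_n$ is a known property of Fejér monotone sequences (see [1] and [2, Fact 2.1(vii)]). It is proved above for completeness, by the expansion that underlies Opial's lemma [8]. The step that replaces the residual analysis of [11] is (3.3).

**Corollary 3.4.** *Theorem 1.1 holds, and it remains true when the assumption of Lipschitz continuity is deleted.*

*Proof.* If $\sum_n\rho_n^2<\infty$, then $\rho_n\to0$, so Theorem 3.2 applies. □

**Corollary 3.5.** *Let $\Omega\ne\emptyset$ and let $\mathcal S,\mathcal T$ be directed. Under conditions* (i) *and* (ii) *of Theorem 3.2, the iterates of Algorithm 1.1 converge weakly to $\lim_n\operatorname{proj}_\Omega(x_n)\in\Omega$.*

*Proof.* Directed operators satisfy (H1) with $\beta=\mu=0$. □

**Remark 3.6.** Two auxiliary conclusions of [11] also follow. By (3.1), $\mathcal Fx=0$ if and only if $x\in\Omega$, which justifies the stopping test. If $\mathcal S$ and $\mathcal T$ in Theorem 3.2 are Lipschitz continuous, then so is $r$, say with constant $C$, and (3.3) gives $r_n\le(1+C\sqrt K)\varepsilon_n\to0$.

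**Remark 3.7.** Theorem 3.2 covers operators that Theorem 1.1 does not. Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $\mathcal A=I$ and $\mathcal T=\mathcal S$, where $\mathcal Sx=x/2$ for rational $x$ and $\mathcal Sx=0$ otherwise. Then $\Omega=\{0\}$, and $\mathcal S$ is directed because $|\mathcal Sx|^2+|x-\mathcal Sx|^2\le|x|^2$. Since $|x-\mathcal Sx|\ge|x|/2$, the operator $I-\mathcal S$ is demiclosed at zero. However, $\mathcal S$ is discontinuous at every $x\neq0$.

## References

[1] Bauschke, H. H. and Borwein, J. M., *On projection algorithms for solving convex feasibility problems*, SIAM Rev., **38** (1996), 367–426

[2] Bauschke, H. H., Dao, M. N. and Moursi, W. M., *On Fejér monotone sequences and nonexpansive mappings*, arXiv:1507.05585

[3] Bertsekas, D. P. and Tsitsiklis, J. N., *Gradient convergence in gradient methods with errors*, SIAM J. Optim., **10** (2000), 627–642

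[4] Cegielski, A., *Strict pseudocontractions and demicontractions, their properties and applications*, arXiv:2307.07337

[5] Censor, Y. and Segal, A., *The split common fixed point problem for directed operators*, J. Convex Anal., **16** (2009), 587–600

[6] Kraikaew, R. and Saejung, S., *Another look at Wang's new method for solving split common fixed-point problems without priori knowledge of operator norms*, J. Fixed Point Theory Appl., **20** (2018). Cited from memory; its text was not consulted.

[7] Măruşter, Şt., *The solution by iteration of nonlinear equations in Hilbert spaces*, Proc. Amer. Math. Soc., **63** (1977), 69–73

[8] Opial, Z., *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597

[9] Wang, F., *A new method for split common fixed-point problem without priori knowledge of operator norms*, J. Fixed Point Theory Appl., **19** (2017), 2427–2436

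[10] Wang, F. and Cui, H., *Convergence of a cyclic algorithm for the split common fixed point problem without continuity assumption*, Math. Model. Anal., **18** (2013), 537–542

[11] Yao, Y., Yao, J.-C., Liou, Y.-C. and Postolache, M., *Iterative algorithms for split common fixed points of demicontractive operators without priori knowledge of operator norms*, Carpathian J. Math., **34** (2018), 459–466
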